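# What Client Selection Can and Cannot Do to Drift-Corrected Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *DRDM* algorithm of Krouka, Ben Issaid and Bennis seeks the model that is best for the worst-off client. It corrects client drift with stored gradients, and its robust weights affect training only through the choice of participants. We ask which models that choice can produce. For smooth strongly convex losses, the possible limits form a countable set, so for almost every nontrivial problem no selection rule converges to the robust solution. Yet with $N\ge6$ clients and a generic condition on the Hessians, this set is dense in the whole parameter space. With all hyperparameters fixed, selection alone brings the model within $\varepsilon$ of any target in $O(\log^{1+1/(N-5)}(1/\varepsilon))$ rounds and keeps it there. Almost every target requires $\Omega(\log(1/\varepsilon))$ rounds. With seven or more clients, the averaged model can be steered even when all clients participate equally often. The results cover *DRDM*, *FedDyn*, *SAG* and *SAGA*.

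## I. INTRODUCTION

In federated learning (FL), a server trains one model with clients that hold different data and participate intermittently. Heterogeneity causes two difficulties. Local training drifts toward the clients' own minimizers, and a model with a small average loss may serve some clients badly.

A standard remedy for drift is memory. In *FedDyn* [2] and *SCAFFOLD* [3], each client stores a gradient that continues to represent it while it is absent. A standard remedy for uneven performance is distributionally robust optimization (DRO) [4]. In *DRFA* [5], the robust weights are imposed by sampling clients with high losses more often.

*DRDM* [1] combines the memory of *FedDyn* with the sampling of *DRFA*. These mechanisms pull against each other: sampling changes a client's influence by leaving it out, while memory compensates for its being left out. This raises a question that does not depend on any particular dual update. **Once drift is corrected, to which models can the choice of participants lead?**

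### A. RELATED WORKS

#### 1) DRIFT CORRECTION AND PARTICIPATION

Stored gradients underlie *SAG* [6] and *SAGA* [7] and their federated versions *MIFA* [8] and *FedVARP* [9]. Existing guarantees describe when the schedule does not affect the limit. They include linear convergence under bounded delays [10] and, for *FOCUS*, under unknown positive participation probabilities [11]. It is also known that a cyclic order can make such methods diverge [12]. These works do not determine which limits are possible when the schedule is unrestricted.

#### 2) DISTRIBUTIONALLY ROBUST FL

*SCAFF-PD* [13] and the methods of Lan and Zhang [14] put the robust weights into the aggregation step. Our results concern the design of [1], in which the weights act only through selection.

#### 3) STEERING BY DATA ORDER

The closest work is that of Shumailov et al. [15], who show experimentally that choosing the order of clean data can disrupt or backdoor SGD. Iterative machine teaching [16] gives fast convergence to a target when the teacher may synthesize or rescale examples. We know of no earlier theorem that reaches every target, to every accuracy, by ordering a fixed set of losses at a fixed step size.

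Our spanning argument follows the reachability theory of switched linear systems [17]. The repeated refinement of a coarse approximation is in the spirit of the Solovay–Kitaev algorithm [18]. All the facts we need are proved below.

### B. CONTRIBUTIONS

- We show that the limits of all schedules form a countable set. For almost every nontrivial DRO problem, no selection rule converges to the solution (Theorem 1).
- Our main result is that six clients suffice, in any dimension, to make this set dense. Every target is approached in a nearly logarithmic number of rounds (Theorem 2).
- For quadratic losses and $N\ge5$, we give a necessary and sufficient condition for density. We also show that participation frequencies and the averaged model can be prescribed independently (Corollaries 1 and 2).
- We give a counterexample to the convergence theorem of [1], and an example in which selecting the worst-off client harms that client.

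Section II presents the model and the schedule, Section III the analysis, Section IV the examples, and Section V the conclusion. The proofs are in the Appendix.

## II. PROBLEM FORMULATION & PROPOSED SCHEDULE

Client $i\in[N]=\{1,\dots,N\}$ has a smooth strongly convex loss $f_i$ on $\mathbb R^d$ with gradient $g_i$. Gradients are exact and the model is unconstrained. Write

$$w_{\rm avg}=\arg\min_w\sum_i f_i(w),\qquad w_{\rm rob}=\arg\min_w\max_i f_i(w).$$

#### 1) MODEL UPDATE

The server holds $w$, client $i$ holds a memory $h_i$, and $H=\sum_jh_j$. In a round of *DRDM* or *FedDyn* with a nonempty set $\mathcal D$ of participants, each $i\in\mathcal D$ computes an exact or approximate minimizer $v_i$ of

$$f_i(v)-\langle h_i,v\rangle+\tfrac\mu2\|v-w\|^2. \tag{1}$$

The other memories stay fixed, and

$$h_i^+=h_i-\mu(v_i-w),\qquad w^+=\frac1{|\mathcal D|}\sum_{i\in\mathcal D}v_i-\frac{H^+}{N\mu}. \tag{2}$$

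The server variable $c$ of [1] is $H/N$. We treat four methods.

- **(a)** Update (2) with exact minimizers and any $\mu>0$.
- **(b)** Update (2) with $\tau\ge2$ gradient steps on (1) from $w$, of size $\eta\le1/(L+\mu)$. Here $L$ is the smoothness constant and $\mu\ge4L$.
- **(c)** *SAG*: $h_i^+=g_i(w)$ and $w^+=w-\eta H^+/N$.
- **(d)** *SAGA*: $h_i^+=g_i(w)$ and $w^+=w-\eta\,(g_i(w)-h_i+H/N)$.

In (c) and (d), one client participates per round and $0<\eta\le1/(4L)$. Case (b) includes the parameters of [1, Theorem 1] for one participant per round, $N\ge4$ and a long horizon.

A *schedule* is any sequence of participant sets. Every realization of a selection rule is a schedule, whatever information or randomness the rule uses.

#### 2) CLIENT SELECTION

The *stored point* of client $i$ is $x_i=g_i^{-1}(h_i)$. The *state* is $X=(w,x_1,\dots,x_N)$, and it is *balanced* if $H=0$. No schedule moves the state $X^*$ whose entries all equal $w_{\rm avg}$.

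A *word over* $[n]$ is a finite sequence of clients from $[n]$, selected one per round. We use four operations, which Lemmas 1 and 2 justify.

- **Run $i$.** Select $i$ repeatedly and pass to the limit. The result is balanced and has $w=x_i$. On a balanced state, the only effect is to move $w$ to $x_i$.
- **Visit $i$.** Select $i$ once in (a) and (b), and twice in (c) and (d).
- **Pull $i$ toward $j$ with absorber $k$.** For distinct $i,j,k$ and a balanced state, run $j$, visit $i$, and run $k$. This moves $x_i$ toward $x_j$, and $x_k$ changes to restore balance. The other stored points are unchanged.
- **Copy $j$ to $i$ with absorber $k$.** Repeat this pull and pass to the limit, in which $x_i=x_j$.

**Definition 1 (Center and Radius).** Let $F_n=g_1+\dots+g_n$. The center $z_n$ and radius $r_n$ of a state are defined by

$$F_n(z_n)+\sum_{j>n}h_j=0,\qquad r_n=\max\{\|w-z_n\|,\|x_1-z_n\|,\dots,\|x_n-z_n\|\}.$$

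Words over $[n]$ preserve $z_n$. Our schedule moves $z_n$ by repeating the following stage.

> **Algorithm 1: One stage at level $n$, with target $y$ and relative accuracy $\delta$**
>
> 1. Set $e=\|y-z_n\|$. Using clients in $[n]$, make $r_n$ comparable to $e$.
> 2. Using clients in $[n]$, achieve $\|z_{n-1}-y'\|+r_{n-1}\le\delta e$, with $y'$ from Lemma 5. For small $\delta$, use stages at level $n-1$.
> 3. Visit $n$, then perform truncated runs of $n+1$ and of $1$.

## III. CONVERGENCE ANALYSIS

A family of matrices is *irreducible* if its only common invariant subspaces are $\{0\}$ and $\mathbb R^d$.

**Assumption 1 (Smoothness and Strong Convexity).** Each $f_i$ is $C^2$, and $\sigma I\preceq\nabla^2f_i\preceq LI$ with $\sigma>0$. We write $\kappa=L/\sigma$.

**Assumption 2 (Heterogeneous Curvature).** At every $w$, the matrices $\nabla^2f_1(w),\dots,\nabla^2f_5(w)$ are irreducible.

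Assumption 1 is in force throughout. Assumption 2 is automatic for $d=1$. For $d\ge2$ and $C^3$ losses, it holds after adding almost any small quadratic forms to $f_1,\dots,f_5$. Indeed, preserving a given $k$-dimensional subspace imposes $5k(d-k)$ independent conditions on these forms. The subspace and $w$ supply only $k(d-k)+d<5k(d-k)$ parameters, so the exceptional forms have measure zero.

Constants $C,c>0$ and $\rho\in(0,1)$ may depend on the losses, the method, and any compact set named in a statement.

**Lemma 1.** *Let $N\ge3$, and let $z$ solve $g_i(z)+\sum_{j\ne i}h_j=0$. After $t$ consecutive rounds of client $i$, the quantity $\max\{\|w-z\|,\|x_i-z\|\}$ is at most $C\rho^t$ times its initial value.*

*Proof.* See Appendix B.

**Lemma 2.** *From a balanced state with $w=a$, a visit replaces $x_i$ by a point $\pi_i(a,x_i)$, where $\pi_i$ is continuous. The residuals $q=g_i(a)-g_i(x_i)$ and $q^+=g_i(a)-g_i(\pi_i(a,x_i))$ satisfy*

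$$c\|q\|\le\|q^+\|\le\rho\|q\|. \tag{3}$$

*If $f_i$ is quadratic with Hessian $A_i$, then $\pi_i(a,x_i)-a=G_i(x_i-a)$, where $G_i=\varphi(A_i)$ for an injective function $\varphi:[\sigma,L]\to(0,1)$.*

*Proof.* See Appendix C.

The next lemma is the source of controllability. It uses five clients as registers for vector arithmetic.

**Lemma 3.** *Let $5\le n\le N$ and fix a state with $r_n>0$. Call $y$ attainable if, for every $\delta>0$, some word over $[n]$ gives*

$$\|z_{n-1}-y\|<\delta,\qquad 0<r_{n-1}<\delta. \tag{4}$$

*Some point is attainable. If $f_1,\dots,f_n$ are quadratic with irreducible Hessians, every point is attainable.*

*Proof.* See Appendix D.

**Lemma 4.** *Let Assumption 2 hold. Fix $5\le n\le N$, a compact set $K$ and $\delta\in(0,1)$. There are $\bar r,c,C>0$ such that the following hold from any state with $z_n\in K$ and $0<r:=r_n\le\bar r$.*

*(i) If $\|y-z_n\|\le3r$, a word over $[n]$ of length at most $C$ gives $\|z_{n-1}-y\|\le\delta r$ and $cr\le r_{n-1}\le\delta r$.*

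*(ii) If $0<e\le\bar r$, a word over $[n]$ of length at most $C(1+|\log(r/e)|)$ gives $e\le r_n\le4N\kappa e$.*

*Proof.* See Appendix E.

One further client allows the center itself to move.

**Lemma 5.** *Let $5\le n<N$. There are $C_0\ge1$ and $0<\delta_0\le1/(2C_0)$ with the following property. Given $z\ne y$, put $e=\|y-z\|$. There is $y'$ with $\|y'-z\|\le C_0e$ such that, for all $0<\delta\le\delta_0$ and $R\ge e$, from any state with*

$$z_n=z,\qquad\|z_{n-1}-y'\|+r_{n-1}\le\delta e,\qquad\|x_{n+1}-z\|\le R,$$

*a word over $[n+1]$ of length at most $C\log(2R/(\delta e))$ gives*

$$\|z_n-y\|\le C_0\delta e,\qquad e/C_0\le r_n\le C_0e.$$

*Proof.* See Appendix F.

**Lemma 6.** *Let Assumption 2 hold. Fix $5\le n<N$ and a compact set $K$. There are $\bar r,C>0$ with the following property. Suppose that $z_n,y\in K$, that $0<\varepsilon\le r_n\le\bar r$, and that*

$$R\ge\max\{\|y-z_n\|,\ \|x_{n+1}-z_n\|,\ r_n\}.$$

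*Then a word over $[n+1]$ of length at most $C\log^{1+1/(n-4)}(2R/\varepsilon)$ gives $\|z_n-y\|+r_n\le\varepsilon$. Along this word, $w,x_1,\dots,x_{n+1}$ stay within $CR$ of $y$.*

*Proof.* See Appendix G.

We first state what selection cannot do. For $b\in\mathbb R^N$, let $w_{\rm rob}(b)$ minimize $\max_i(f_i+b_i)$. In least squares, such offsets correspond to the clients' label-noise variances. Call $b$ *nontrivial* if at least two clients attain the maximum at $w_{\rm rob}(b)$. Otherwise the robust solution is just one client's own minimizer.

**Theorem 1.** *Fix one of the methods (a)–(d) and an initial state.*

*(i) If $w^{(s)}$ converges and every client participates infinitely often, the limit is $w_{\rm avg}$.*

*(ii) The set of limits of $w^{(s)}$, over all schedules, is countable.*

*(iii) For Lebesgue-almost every nontrivial $b$, no schedule makes $w^{(s)}$ converge to $y=w_{\rm rob}(b)$. Moreover, there is $s_0$ such that every schedule satisfies*

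$$\|w^{(s)}-y\|\ge4^{-Ns}\qquad(s\ge s_0).$$

*Both conclusions also hold for almost every target $y\in\mathbb R^d$.*

*Proof.* See Appendix H.

Part (i) is the consistency property for which *FedDyn* was designed [2]. Part (iii) shows that no choice of dual update makes the iterates of *DRDM* converge exactly to a generic robust solution. Approximate steering, however, is always possible.

**Theorem 2.** *Let $N\ge6$ and let Assumptions 1 and 2 hold. Fix one of the methods (a)–(d), an initial state $X\ne X^*$, and any $y\in\mathbb R^d$. There is $C$ such that, for every $\varepsilon\in(0,1/2)$, some schedule with one client per round makes $w^{(s)}$ converge and gives*

$$\|w^{(s)}-y\|\le\varepsilon\qquad\text{for all }s\ge C\log^{1+1/(N-5)}(1/\varepsilon).$$

*The trajectory is bounded independently of $\varepsilon$. This bound and $C$ are uniform over compact sets of initial states that exclude $X^*$.*

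*Proof.* See Appendix I.

The parameters $\eta,\tau,\mu$ are fixed before $y$ and $\varepsilon$ are chosen. The target may be $w_{\rm rob}$, or a model that is arbitrarily bad for every client. By Theorem 1, the exponent of the logarithm cannot be less than $1$ for almost every target. For the 30 clients used in [1], our exponent is $1.04$.

**Corollary 1.** *Let $N\ge5$ and let the losses be quadratic. The set of limits is dense in $\mathbb R^d$ from every $X\ne X^*$ if and only if the $N$ Hessians are irreducible.*

**Corollary 2.** *In the setting of Theorem 2, let $N\ge7$ and $y\ne w_{\rm avg}$, and let $\lambda$ be any probability vector. There is a schedule in which each client $i$ has limiting participation frequency $\lambda_i$ and $\frac1S\sum_{s\le S}w^{(s)}\to y$.*

Both corollaries are proved in Appendix I.

## IV. EXAMPLES

The first two examples use $f_1(w)=(w-1)^2$ and $f_2(w)=\frac12(w+2)^2$. Here $w_{\rm avg}=0$, where the worst loss is $2$. At $w=-1/4$ the worst loss is $25/16$.

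### A. THE CONVERGENCE CLAIM FOR DRDM

Theorem 1 of [1] claims a duality gap of $O(T^{-3/8})$ after $T$ local iterations. Take the domain $[-3,3]$ and start at $w=0$, with the memories equal to the local gradients there, as in the notation of [1]. Every local direction is zero and $H=0$. The model therefore never moves, and the gap is at least $2-25/16=7/16$ for all $T$.

Zero initial memories do not rescue the claim. With full participation the trajectory is independent of the offsets $b$, whereas $w_{\rm rob}(b)$ is not. In the proof in [1], the final display contains a term with coefficient $36/m$ that does not decay with $T$. This term is absent from the stated bound.

### B. SELECTING THE WORST-OFF CLIENT

Use method (a) with $\mu\ge1/2$, starting from $w=x_1=x_2=-1/5$. Selecting client 2 in every round gives

$$w^{(s)}=\frac25-\frac35\Big(1-\frac1{2\mu}\Big)\Big(\frac{2\mu+1}{2\mu+2}\Big)^{s-1},\qquad s\ge1.$$

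Since $f_2>f_1$ on $[-1/5,2/5]$, this is exactly the rule that always selects the worst-off client. That client's loss rises from $1.62$ to $2.88$, above its loss at $w_{\rm avg}$. The absent client gains influence because its stored gradient is larger in magnitude than its current one.

### C. TRAINING WITHOUT DRIFT CORRECTION

In *FedAvg* and *DRFA* with $\eta\le1/L$, local training is a $\rho$-contraction that fixes the client's minimizer $w_i^*$. Every ball about the origin of radius at least $\frac{1+\rho}{1-\rho}\max_i\|w_i^*\|$ is therefore invariant under all schedules. The unlimited reach in Theorem 2 is created by the drift correction.

## V. CONCLUSION

For these drift-corrected methods, participation frequencies do not act as objective weights, while the order of participation can determine the model almost completely. Selection generically cannot produce the robust solution as a limit, but it can quickly approximate that solution or any other point.

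Theorem 2 is an existence result. Its schedules use knowledge of the losses, exact gradients and one participant per round, and its constants are not explicit. We leave open whether $O(\log(1/\varepsilon))$ rounds suffice, and what can be achieved with noisy gradients or a prescribed cohort size.

## APPENDIX

### A. OVERVIEW OF THE PROOF

We first prove controllability for quadratic losses, and then transfer it to general losses at small scales. Moving the center repeatedly makes it global. Each additional client provides another level of refinement.

Two facts are used throughout. First, every $g_i$ and $F_n$ is a bi-Lipschitz bijection. Hence rounds, runs, $z_n$ and $r_n$ are globally Lipschitz functions of the state.

Second, let $\mathcal R$ be the closure of the set of states reachable from a given state by words over $[n]$. By continuity, $\mathcal R$ is invariant under rounds of these clients. Being closed, it is also invariant under runs, pulls and copies among them. Any open set that meets $\mathcal R$ is reached by a finite word.

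### B. PROOF OF LEMMA 1

Let $f=f_i+\langle\sum_{j\ne i}h_j,\cdot\rangle$, shifted by a constant so that its minimum is $f(z)=0$. Put $g=\nabla f$. Then $H=g(x_i)$, so $\|H\|$ is comparable to $\|x_i-z\|$.

**Method (a).** Put $\zeta=w+H/\mu$. Then $x_i^+=v_i=\operatorname{prox}_{f/\mu}(\zeta)$ and

$$\zeta^+=(1-1/N)\zeta+v_i/N,\qquad w^+=v_i-(\zeta-v_i)/N.$$

The proximal map is a $\mu/(\mu+\sigma)$-contraction that fixes $z$, which proves the claim.

**Method (b).** Put $q=g(w)-H$, $\Delta=H^+-H$, $k=L/\mu\le1/4$ and $\theta=1-(1-\eta\mu)^\tau$. Let $D_t$ be $w$ minus the $t$-th local iterate, so that $\Delta=\mu D_\tau$.

The gradient of (1) starts at $q$, and each step multiplies its norm by at most $1-\eta\mu$. Thus $\|D_t\|\le\theta\|q\|/\mu$ for $t\le\tau$. Unrolling

$$D_{t+1}=(1-\eta\mu)D_t+\eta q+\eta\,[g(w-D_t)-g(w)]$$

and using (2), we obtain

$$\|\Delta\|\le\theta\|q\|,\qquad\|\Delta-\theta q\|\le k\theta^2\|q\|,\qquad w^+=w-\frac{\Delta+H^+/N}{\mu}. \tag{5}$$

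By smoothness,

$$\mu f(w^+)-\mu f(w)\le-\langle H+q,\Delta+H^+/N\rangle+\tfrac k2\|\Delta+H^+/N\|^2.$$

With $E=\Delta/\theta-q$, we have $H+q=H^++(\theta^{-1}-1)\Delta-E$. We also have

$$2\langle H,\Delta\rangle=\|H^+\|^2-\|H\|^2-\|\Delta\|^2,\qquad2\langle\Delta,H^+\rangle\ge\|H^+\|^2-\|H\|^2.$$

Define

$$V=\mu f(w)+\Big(\frac12+\frac{\theta^{-1}-1}{2N}\Big)\|H\|^2,\qquad P=\theta\|q\|,\qquad Q=\frac{\|H^+\|}N.$$

By (5), $\|\Delta\|\le P$, $\|E\|\le kP$ and $\langle q,\Delta\rangle\ge(1-k)P^2$. Therefore

$$\begin{aligned}V^+-V&\le\tfrac12\|\Delta\|^2-\langle q,\Delta\rangle-NQ^2+\|E\|Q+\tfrac k2(P+Q)^2\\&\le-\tfrac18P^2+\tfrac12PQ-(N-\tfrac18)Q^2\\&\le-\tfrac1{16}P^2-(N-\tfrac98)Q^2.\end{aligned}$$

Since $H=H^+-\Delta$ and $f(w)\le\|H+q\|^2/(2\sigma)$, we have $V\le C(P^2+Q^2)$. Thus $V$ decays geometrically, and it is comparable to $\|w-z\|^2+\|x_i-z\|^2$.

**Method (c).** Here $w^+=w-(\eta/N)g(w)$ is a gradient step on $f$, and $x_i^+=w$.

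**Method (d).** Here $\Delta=q$ and

$$w^+=w-\eta(1-1/N)\big(\Delta+H^+/(N-1)\big).$$

This is (5) with $\theta=1$, $1/\mu=\eta(1-1/N)$, and $N-1$ in place of $N$. The calculation for (b) applies. ∎

### C. PROOF OF LEMMA 2

Write $\pi=\pi_i(a,x_i)$, which is continuous because rounds are. Let $M$ be the average Hessian of $f_i$ on the segment from $a$ to $\pi$. Then $q^+=M(a-\pi)$ and $\sigma I\preceq M\preceq LI$.

In (a), the optimality condition reads $q=q^++\mu(a-\pi)$. Hence $q^+=M(M+\mu I)^{-1}q$, and $\varphi(t)=t/(t+\mu)$.

In (b), $q^+=q-\Delta$. By (5),

$$(1-\theta)\|q\|\le\|q^+\|\le(1-3\theta/4)\|q\|,$$

where $0<\theta<1$. For a quadratic loss,

$$\varphi(t)=1-\eta\mu\sum_{j=0}^{\tau-1}\big(1-\eta(t+\mu)\big)^j.$$

This function takes values in $(0,1)$, and it is strictly increasing because $\tau\ge2$.

In (c) and (d), the first round moves $w$ to $a-\eta'q$, with $\eta'=\eta/N$ and $\eta'=\eta$ respectively. The second round stores that point. Hence $q^+=\eta'Mq$ and $\varphi(t)=\eta't$.

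In the quadratic case, $q^+=\varphi(A_i)q$ is equivalent to the stated formula for $\pi$. ∎

### D. PROOF OF LEMMA 3

All operations use clients in $[n]$. Condition (4) is open, so it suffices to satisfy it in $\mathcal R$.

**Obtaining two distinct points.** Suppose $x_i\ne z_n$ for some $i\le n$, and run another client. The resulting state is balanced. Its points $x_1,\dots,x_n$ are not all equal, since their common value would have to be $z_n$.

If instead all $x_i=z_n$, the state is balanced and $w\ne z_n$. By (3), a visit changes a stored point, and the previous case applies. We thus obtain a balanced state that stores two points $o$ and $o+u$, with $u\ne0$.

**Rearranging points.** Designate up to three clients as holding values to be kept, and call the others free. At least two clients are free. A value can be copied to one free client with another as absorber, after which its former holder is free. The designated values can therefore be placed at any distinct clients.

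**Stored points are attainable.** Suppose a balanced state in $\mathcal R$ stores $a\ne a'$. Place these at clients 1 and 2. With absorber $n$, copy client 1 to clients $3,\dots,n-1$, and pull client 2 toward client 1 a total of $t$ times. Then run client 1.

By (3), $x_2\ne a$ for every $t$, and $x_2\to a$. Balance gives $z_{n-1}\to a$, and $0<r_{n-1}\to0$. So $a$ is attainable, which proves the first claim.

**Arithmetic.** Now let the losses be quadratic. Let $\mathcal P$ be the set of $p$ such that some balanced state in $\mathcal R$ stores $o$, $o+u$ and $o+p$ at three distinct clients. Copying $o$ shows that $0\in\mathcal P$. Placing $o+p$ at client $i$ and pulling it toward $o$, with a free absorber, shows that $G_i\mathcal P\subseteq\mathcal P$.

Next, place $o+p$ at client 2 and leave client 1 free. Copy $o$ to client 1 with a free absorber. Then copy $o+u$ to client 1 with absorber 2. The second copy increases $h_1$ by $A_1u$, so it decreases $x_2$ by

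$$u'=A_2^{-1}A_1u\ne0.$$

Exchanging the roles of $o$ and $o+u$ reverses the sign. Hence $\mathcal P\pm u'\subseteq\mathcal P$.

**Density.** By Horner's rule, for any $M_1,\dots,M_\ell\in\{G_1,\dots,G_n\}$, the set $\mathcal P$ contains all integer combinations of

$$u',\quad M_1u',\quad M_1M_2u',\quad\dots,\quad M_1\cdots M_\ell u'. \tag{6}$$

Since $\varphi$ is injective, $G_i$ and $A_i$ have the same invariant subspaces. By irreducibility, the vectors $Mu'$, with $M$ a product of the $G_i$, span $\mathbb R^d$.

Suppose the span $U$ of (6) is proper. Since $M_1\cdots M_\ell$ is invertible, some such $M$ satisfies $M_1\cdots M_\ell Mu'\notin U$. Appending the factors of $M$ enlarges the span. We can therefore make (6) span $\mathbb R^d$.

It follows that $\mathcal P$ contains a full-rank lattice $\Gamma$, and hence every lattice $G_1^t\Gamma$. Their covering radii tend to zero because $G_1$ is invertible and $\|G_1\|<1$. So $\mathcal P$ is dense.

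Each $o+p$ differs from $o$ or from $o+u$, so it is attainable. The set of attainable points is closed by definition, and is therefore $\mathbb R^d$. ∎

### E. PROOF OF LEMMA 4

**(i)** Suppose the claim fails. Then for each $m$ there are a state and a target $y^m$, with center $z^m\in K$ and radius $0<r^m\le1/m$, for which no word of length at most $m$ works with $c=1/m$.

Change coordinates by $x\mapsto(x-z^m)/r^m$. The updates depend on gradients and memories only through $g_i-h_i$ and

$$H=\sum_{i\le n}\big(h_i-g_i(z^m)\big).$$

In the new coordinates, the first $n$ clients therefore follow the same method with gradients

$$g_i^m(x)=\frac{g_i(z^m+r^mx)-g_i(z^m)}{r^m},$$

and with the remaining memories summing to zero.

Pass to a subsequence on which $z^m\to z$ and the rescaled target and $w,x_1,\dots,x_n$ converge. The limiting state has radius 1. The maps $g_i^m$ are uniformly bi-Lipschitz and converge locally uniformly to $x\mapsto\nabla^2f_i(z)x$. Hence, for any fixed word, the rescaled final state converges to that of the limiting quadratic problem. So do $z_{n-1}$ and $r_{n-1}$.

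By Assumption 2 and Lemma 3, some word satisfies the strict inequalities (4) in the limiting problem. That word works for all large $m$, a contradiction.

**(ii)** Put $t=\|z_{n-1}-z_n\|$. Definition 1 gives

$$F_{n-1}(z_{n-1})+g_n(x_n)=F_{n-1}(z_n)+g_n(z_n). \tag{7}$$

Thus $t\le\kappa\|x_n-z_n\|$ and $\|x_n-z_n\|\le N\kappa t$. Consequently,

$$\max\Big\{t-r_{n-1},\ \frac{r_{n-1}}{1+\kappa}\Big\}\le r_n\le r_{n-1}+N\kappa t.$$

Apply (i) with accuracy $1/(4N\kappa)$, decreasing $\bar r$ if necessary. The target $z_n$ gives a new radius in $[c'r,r/2]$, for a constant $c'>0$. A target at distance $3r$ gives a new radius in $[2r,4N\kappa r]$. Use the first move until $r_n\le e$, and then the second until $r_n\ge e$. ∎

### F. PROOF OF LEMMA 5

For a point $y'$ to be chosen, consider the balanced state $Y$ with $w=x_1=\dots=x_{n-1}=y'$ and with the given memories $h_j$ for $j>n$. In this state $h_n=F_n(z)-F_{n-1}(y')$, so client $n$ has residual

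$$q=F_n(y')-F_n(z).$$

The map $y'\mapsto q$ is a bi-Lipschitz bijection. The residual $q^+$ after a visit is thus a continuous function of $q$.

From $Y$, visit $n$, run $n+1$, and run $1$. The result is balanced, and its center $z^+$ satisfies

$$F_n(z^+)=F_n(z)+q-q^+(q).$$

Let $\nu=F_n(y)-F_n(z)$. By (3), the continuous map $q\mapsto\nu+q^+(q)$ sends the ball $\|q\|\le\|\nu\|/(1-\rho)$ into itself. Brouwer's theorem gives a fixed point, and we take the corresponding $y'$.

Then $z^+=y$ and $\|\nu\|/2\le\|q\|\le\|\nu\|/(1-\rho)$. So $\|q\|$, $\|y'-z\|$ and, by (3), $\|q^+\|$ are all comparable to $e$. In the final state, $w=x_1=\dots=x_{n-1}=y'$ and $\|x_n-y'\|$ is comparable to $e$. Its radius $r_n$ is therefore comparable to $e$.

By the hypotheses and (7), the actual starting state is within $C\delta e$ of $Y$. Apply the same operations to it, truncating each run after $t$ rounds. All points involved are within $CR$ of $z$, so by Lemma 1 each truncation contributes an error of at most $C\rho^tR$.

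Visits and runs are Lipschitz. Hence $t=O(\log(2R/(\delta e)))$ leaves the final state within $C\delta e$ of the ideal one. Since $z_n$ and $r_n$ are Lipschitz, the claim follows for small enough $\delta_0$. ∎

### G. PROOF OF LEMMA 6

We use induction on $n$, for all compact sets at once. The distance from $z_n$ to $y$ will decrease at each stage, so all centers and intermediate targets lie in a fixed compact enlargement of $K$. Lemma 4 and the induction hypothesis are applied on that enlargement.

Choose $\bar r$ and $e_0>0$ small enough that $\bar r$ and the radii of order $e_0$ below satisfy the thresholds of those results. Put

$$B=\log_2(2R/\varepsilon)\ge1,\qquad\beta=B^{(n-5)/(n-4)}.$$

**One stage.** Consider Algorithm 1 with a target at distance $e\le e_0$ from $z_n$. In Step 1, Lemma 4(ii) makes $C_0e\le r_n\le4N\kappa C_0e$. The point $y'$ is then within $r_n$ of $z_n$.

If $\delta$ is a fixed constant, Lemma 4(i) performs Step 2 in $O(1)$ rounds.

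If $n\ge6$, we can also handle arbitrary $\delta\le\delta_0$. First apply Lemma 4(i) with target $y'$ and accuracy $1/2$. Then $r_{n-1}$ is comparable to $e$, and by (7) both $\|y'-z_{n-1}\|$ and $\|x_n-z_{n-1}\|$ are $O(e)$. The induction hypothesis, with accuracy $\min\{\delta e,r_{n-1}\}$, completes Step 2 in

$$O\big(\log^{(n-4)/(n-5)}(2/\delta)\big) \tag{8}$$

rounds.

Steps 1 and 2 use words over $[n]$, so they preserve $z_n$. Step 3 is Lemma 5. It leaves an error of at most $C_0\delta e$ and a radius comparable to $e$.

**Sequence of stages.** While $\|y-z_n\|>e_0$, use $\delta=\delta_0$ and aim at the point at distance $e_0$ from $z_n$ toward $y$. Each such stage reduces the distance by at least $e_0/2$, so there are $O(1)$ of them.

Then, while $\|y-z_n\|>\varepsilon/2$, aim at $y$ with $\delta=\delta_02^{-\beta}$. For $n=5$ we have $\beta=1$, so this accuracy is a fixed constant and no induction hypothesis is needed. Each stage divides the error by at least $2^\beta$, so there are $O(B/\beta)$ of them. Finally, use Lemma 4(ii) to make $r_n\le\varepsilon/2$, in $O(B)$ rounds.

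**Cost.** Words over $[n+1]$ preserve $F_n(z_n)+g_{n+1}(x_{n+1})$. Hence $\|x_{n+1}-z_n\|\le CR$ at the start of every stage. At those times, $e$ and $r_n$ lie in $[c\varepsilon,CR]$. Steps 1 and 3 thus cost $O(B)$ rounds, and by (8) so does Step 2. The total is

$$O(B^2/\beta)=O\big(B^{1+1/(n-4)}\big).$$

**Boundedness.** Each word from Lemma 4(i) is a composition of boundedly many Lipschitz maps, each of which fixes the state with the same center and radius zero. It therefore keeps the active points within a constant multiple of the current radius from the center. Lemma 1 bounds the truncated runs, and the induction hypothesis bounds the recursive calls. All of $w,x_1,\dots,x_{n+1}$ stay within $CR$ of $y$. ∎

### H. PROOF OF THEOREM 1

Every participant satisfies $\|g_i(w)-h_i^+\|\le\rho\|g_i(w)-h_i\|$. In (a) and (b), this is the calculation of Appendix C, which does not use balance in those cases. In (c) and (d), the left side is zero.

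Suppose $w^{(s)}\to w_\infty$, and let $I\ne\emptyset$ be the set of clients that participate infinitely often. At each participation of $i\in I$,

$$\|h_i^+-g_i(w_\infty)\|\le\rho\|h_i-g_i(w_\infty)\|+2L\|w-w_\infty\|.$$

So $h_i\to g_i(w_\infty)$. The increments of $w$ and of all memories now tend to zero, and the server update forces $H\to0$. Therefore

$$\sum_{i\in I}g_i(w_\infty)+\sum_{j\notin I}h_j^{\rm final}=0. \tag{9}$$

For $I=[N]$, this proves (i). In general, (9) determines $w_\infty$ from $I$ and a finite prefix of the schedule, which proves (ii).

For (iii), note that the trajectory of a given schedule does not depend on $b$. If clients $i\ne j$ tie at $y=w_{\rm rob}(b)$, then $b_i-b_j=f_j(y)-f_i(y)$. By (ii), the nontrivial $b$ for which $y$ is a limit lie in countably many hyperplanes.

There are at most $2^{Ns}$ possible values of $w^{(s)}$. Within any bounded box, consider the offsets $b$ for which one of these values satisfies

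$$|f_i(w^{(s)})+b_i-f_j(w^{(s)})-b_j|\le3^{-Ns}\quad\text{for some }i\ne j.$$

They have measure $O((2/3)^{Ns})$. By the Borel–Cantelli lemma, almost every $b$ has this property for only finitely many $s$. For a pair that ties at $y$, the function $f_i+b_i-f_j-b_j$ is locally Lipschitz and vanishes at $y$. Hence $\|w^{(s)}-y\|\ge4^{-Ns}$ for all large $s$, uniformly over schedules.

For arbitrary targets, use (ii) and apply the Borel–Cantelli lemma to the balls of radius $4^{-Ns}$ around the possible iterates. ∎

### I. PROOFS OF THEOREM 2 AND ITS COROLLARIES

**Theorem 2.** Since $X\ne X^*$, we have $r_N>0$. Let $a$ be an attainable point from Lemma 3 with $n=N$. Let $K$ be a compact set containing $y$ and the unit ball around $a$, and take $\bar r$ from Lemma 6 with $n=N-1$.

Some word, independent of $\varepsilon$, gives $\|z_{N-1}-a\|<1$ and $0<r_{N-1}<\bar r$. Apply Lemma 6 with accuracy $\varepsilon'=\min\{c\varepsilon,r_{N-1}\}$. After $O(\log^{1+1/(N-5)}(1/\varepsilon))$ rounds,

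$$\|z_{N-1}-y\|+r_{N-1}\le\varepsilon'.$$

Now select any one client $j<N$ forever. Since $\|H\|\le NLr_{N-1}$, the limit of this run is within $N\kappa\varepsilon'$ of $x_j$. By Lemma 1, the iterates converge, and $w$ and $x_j$ stay within $C\varepsilon'$ of $y$. This is at most $\varepsilon$ when $c$ is small.

Lemmas 1 and 6 bound the trajectory. The initial word works on a neighborhood of $X$, with $r_{N-1}$ bounded below there. A finite cover gives the stated uniformity. ∎

**Corollary 1.** If the Hessians are irreducible, apply Lemma 3 with $n=N$ and finish with a run as above. If they share a nonzero proper invariant subspace $U$, every update preserves the condition that $w$ and all $x_i$ lie in $w_{\rm avg}+U$. From such a state, all limits lie in that affine subspace. ∎

**Corollary 2.** In the proof of Theorem 2, either client 6 or client 7 can play the role of client $N$. The final run can therefore use any prescribed client.

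Choose a sequence $(j_t)$ of clients with limiting frequencies $\lambda$. In epoch $t$, steer to accuracy

$$\varepsilon_t=\frac{\min\{1,\|y-w_{\rm avg}\|\}}{4t},$$

and then select $j_t$ for $t$ rounds.

At the end of each epoch, $w$, all but one of the stored points, and the center of those clients are within $\varepsilon_t$ of $y$. That center determines the remaining stored point. These states therefore lie in one compact set that excludes $X^*$.

By the uniformity in Theorem 2, the whole trajectory is bounded and epoch $t$ spends $O(\log^2(t+1))$ rounds steering. The steering rounds have density zero, and on the other rounds $w^{(s)}\to y$. Hence the average converges to $y$.

Finally, summation by parts gives

$$\frac{\sum_{t\le T}t\,\mathbf 1\{j_t=i\}}{\sum_{t\le T}t}\to\lambda_i.$$

A single epoch is a vanishing fraction of the elapsed time, so the participation frequencies converge to $\lambda$. ∎
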